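# Convergence of a Robust Decentralized Model Predictive Controller for Multi-Agent Navigation: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Filotheou, Nikou and Dimarogonas (arXiv:1804.09039), according to which a decentralized predictive controller drives each disturbed rigid body into its terminal set. With its Lipschitz hypothesis read locally (the model never satisfies the global reading), that theorem is false, as a two-agent example shows. We give a short proof of a corrected theorem. As in the original analysis, each agent's constraint set is treated as fixed, optimal inputs are assumed to exist, and the terminal feedback is taken to respect the tightened constraints. Under the original disturbance bound we obtain recursive feasibility, constraint satisfaction, and exponential convergence to a ball whose radius is proportional to the disturbance bound. The original conclusion follows under one further explicit inequality, which is automatic when the two terminal levels are close enough.

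**Keywords:** multi-agent systems; nonlinear model predictive control; constraint tightening; ultimate boundedness.

## 1. Introduction

Model Predictive Control (MPC) suits multi-agent navigation because collision avoidance, connectivity and actuator limits can all be written as constraints. Under persistent disturbances, two questions arise: whether each agent's optimization problem stays feasible, and how close the agent eventually stays to its goal.

In [1], these questions are studied for rigid bodies with Lagrangian dynamics, and [2] is a version in $\mathbb R^n$. The main result, [1, Theorem 1], asserts that initial feasibility and one bound on the disturbance make each error converge to its terminal set. The argument passes through Minkowski and Pontryagin set identities, Lipschitz constants for the costs, and an Input-to-State Stability (ISS) theorem.

The design has classical roots. Shifting the previous input and appending a terminal feedback is the standard feasibility argument [3, 4]. Lipschitz constraint tightening with two nested terminal sets appears in discrete time in [5], which is the closest predecessor of our positive result. In [6], a sampled-data scheme is analyzed through regional input-to-state practical stability. In [7], feedback is added between samples, and in [8] coupled constraints are handled by sequential planning.

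Our convergence proof borrows two further ideas. Bounding the remaining cost of an optimal trajectory by a multiple of the running cost, and extending such a bound from a neighborhood of the origin to a sublevel set, are familiar from MPC without terminal constraints [9, 10]. The square root of the optimal cost serves as a Lyapunov function in [11, 12], in the study of inexact optimization.

This paper makes two contributions.

- **A counterexample (Theorem 2).** We do not prove [1, Theorem 1] as printed, because it is false once its Lipschitz hypothesis is read on the operating region. No rule for choosing admissible inputs at the sampling instants can repair it.
- **A short proof of a corrected statement (Theorem 1).** We assume fixed constraint sets, existence of minimizers and an admissible terminal feedback; Remark 1 compares these hypotheses with [1]. The disturbance bound of [1] then gives feasibility and an explicit exponential estimate. One additional inequality gives entry into the terminal set for good.

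The simplification comes from using one lemma twice, for feasibility and for the decay of the cost. The disturbance then enters through the triangle inequality, since the square root of the cost is a seminorm. We need no set identities, no Lipschitz constants for the costs, and none of the ISS Lyapunov theory used in [1, 5, 6].

Section 2 fixes notation, and Section 3 describes the controller and the claim of [1]. Section 4 states the corrected theorem, Section 5 gives the counterexample, and Section 6 concludes. The proofs for Section 4 are in the appendices.

## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathcal B(c,r)$ for a closed ball. For a symmetric positive definite matrix $P$, the smallest eigenvalue is $\lambda_{\min}(P)$, and $\|e\|_P=(e^\top Pe)^{1/2}$. We use Grönwall's inequality in the following form.

**Property 1.** If $y$ is absolutely continuous and $\|\dot y\|\le L\|y\|+f$ almost everywhere, with $f\ge0$ integrable, then
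$$\|y(s)\|\le \exp(Ls)\|y(0)\|+\int_0^s\exp(L(s-r))f(r)\,dr .$$

## 3. Problem Formulation

### 3.1. System Model

Agent $i$ is a ball of radius $r_i$ with position $p_i$, Euler angles $q_i$, configuration $x_i=(p_i,q_i)$ and velocity $v_i\in\mathbb R^6$. Its dynamics are
$$\dot x_i=G(q_i)v_i,\qquad \dot v_i=M_i(x_i)^{-1}\big(u_i-n_i(x_i,v_i)\big)+\widetilde w_i(x_i,v_i,t).$$
Here $G=\operatorname{diag}(I_3,G_q)$ is the Euler-angle kinematic matrix, which is smooth near $0$ with $G(0)=I_6$. The inertia matrix $M_i$ is positive definite, $n_i$ collects the Coriolis and gravity terms, and the disturbance $\widetilde w_i$ is continuous.

Each agent must avoid the other agents, the obstacles, the workspace boundary and the pitch angles $\pm\pi/2$. It must also keep its initial neighbors within its sensing range $d_i$. These requirements, imposed with a small margin $\varepsilon$, define a constraint set $\mathcal E_i$ for the error $e_i=(x_i-x_{i,\mathrm{des}},v_i)$.

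We now fix an agent and drop the index $i$. The error dynamics are
$$\dot e=g(e,u)+w,\qquad u\in\mathcal U=\mathcal B(0,\bar u),\qquad w=(0,\widetilde w),\quad \|w\|\le\bar w. \tag{1}$$
The map $g$ is affine in $u$, and $\|g(0,u)-g(0,0)\|\le m\|u\|$ with $m=\|M(x_{\mathrm{des}})^{-1}\|$.

### 3.2. Decentralized Control Design

Let $t_k=kh$ for $k\ge0$, let $T>h$ be the horizon, and let $L>0$ be the Lipschitz constant of Assumption 1 below. Define
$$\rho(s)=\bar w\int_0^s\exp(Lr)\,dr,\qquad \beta=\int_{T-h}^T\exp(Lr)\,dr,\qquad \mathcal E_s=\{e:\mathcal B(e,\rho(s))\subseteq\mathcal E\}.$$
The tightened sets $\mathcal E_s$ shrink as $s$ grows. For symmetric positive definite $P,Q,R$ and numbers $0<b<a$, put
$$F(e,u)=\|e\|_Q^2+\|u\|_R^2,\quad V(e)=\|e\|_P^2,\quad \Omega=\{V\le b^2\},\quad \Psi=\{V\le a^2\},\quad \nu=\|P\|^{1/2}.$$
In the notation of [1], $a^2=\varepsilon_\Psi$, $b^2=\varepsilon_\Omega$ and $T=T_p$.

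**Definition 1.** The *prediction* for a state $e_0$ and a piecewise continuous input $u:[0,T]\to\mathcal U$ is the solution of $\dot{\bar e}=g(\bar e,u)$, $\bar e(0)=e_0$. The input is *admissible* if $\bar e(s)\in\mathcal E_s$ on $[0,T]$ and $\bar e(T)\in\Omega$. Its *tube* is the union of the balls $\mathcal B(\bar e(s),\rho(s))$, and its *cost* is
$$\int_0^TF(\bar e,u)\,ds+V(\bar e(T)).$$

The Finite-Horizon Optimal Control Problem (FHOCP) at $t_k$ minimizes the cost over the inputs admissible for $e(t_k)$. We call the minimum $J_k$ and assume that it is attained whenever an admissible input exists. The agent applies a minimizer, in open loop, until $t_{k+1}$.

**Assumption 1.** There is an open set $\mathcal D$, containing $\Psi$ and the tube of every admissible input, such that
$$\|g(e,u)-g(e',u)\|\le L\|e-e'\|\qquad(e,e'\in\mathcal D,\ u\in\mathcal U).$$

**Assumption 2.** There is a linear feedback $\kappa$ such that, for $e\in\Psi$,
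$$\kappa(e)\in\mathcal U,\qquad 2e^\top P\,g(e,\kappa(e))\le-F(e,\kappa(e)). \tag{2}$$
Every solution of $\dot\phi=g(\phi,\kappa(\phi))$ with $\phi(0)\in\Psi$ stays in $\Psi$ and satisfies $\phi(h)\in\Omega$.

**Assumption 3.** The feedback is admissible on the last sampling interval: these solutions satisfy $\phi(s)\in\mathcal E_{T-h+s}$ for $s\in[0,h]$. In particular, $\Psi\subseteq\mathcal E_{T-h}$.

**Remark 1.** These are Assumptions 1 and 5–7 of [1], made precise in three respects.

1. The Lipschitz property is called local in [1], but its inequality is displayed on the whole state space. There it cannot hold, because the derivative of $G(q)v$ in $q$ is unbounded in $v$. That reading would make the theorem vacuous, so we use an operating region $\mathcal D$.
2. The proof in [1] treats $\mathcal E$ as one fixed set, takes $\Psi$ to be the whole sublevel set, and uses minimizers. We do the same. Remark 3 discusses moving constraints.
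3. The feedback is called admissible in [1], and Appendix H there needs Assumption 3 for its candidate input. However, only $\Psi\subseteq\mathcal E_{T-h}$ is displayed. Remark 2 shows that this inclusion alone suffices if the disturbance bound is halved.

### 3.3. Problem Statement

The remaining hypotheses of [1] concern sensing and initialization. We refer to them as (S):

- Each sensing range exceeds the sum of any two agents' radii.
- Each agent knows its own state, and the states and predictions of the agents in range.
- Each agent starts at rest and has a neighbor.
- The initial and desired configurations satisfy the constraints, and some inputs in $\mathcal U$ take the disturbed system from the former to the latter without violating them.

**Claim** ([1, Theorem 1]). *Suppose that the assumptions above and (S) hold, that the FHOCP is feasible at $t=0$, and that*
$$\bar w\le\frac{a^2-b^2}{L_V\,\beta},\qquad L_V=2\|P\|\max_{e\in\Psi}\|e\|. \tag{3}$$
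*Then each agent's error converges to $\Omega$ and is ultimately bounded there.*

**Problem 1.** Determine what these hypotheses guarantee, and what must be added to obtain the conclusion of the Claim.

## 4. Proposed Solution

Since $\max_\Psi\|e\|\ge a/\nu$, we have $L_V\ge2\nu a$. Hence (3) gives $\nu\beta\bar w\le(a^2-b^2)/(2a)$, and therefore
$$\nu\beta\bar w\le a-b. \tag{4}$$
Only this weaker bound will be used.

### 4.1. Estimates for the Predictions

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $u$ be admissible for $e(t_k)$, with prediction $\bar e$, and apply it until $t_{k+1}$. Let $\tilde e$ be the prediction from $e(t_{k+1})$ under the shifted input $u(h+\cdot)$. Then*
$$\|e(t_k+s)-\bar e(s)\|\le\rho(s)\le\beta\bar w,\qquad 0\le s\le h, \tag{5}$$
$$\|\tilde e(s)-\bar e(h+s)\|\le\rho(h+s)-\rho(s)\le\beta\bar w,\qquad 0\le s\le T-h, \tag{6}$$
$$\|\bar e(s)\|\le\exp(LT)\Big(\|\bar e(T)\|+m\int_0^T\|u\|\,dr\Big),\qquad 0\le s\le T. \tag{7}$$

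*Proof.* See Appendix A.

**Lemma 2.** *Let Assumptions 1–3 hold, and let $0\le\sigma\le T-h$. Suppose that a piecewise continuous input $u:[0,\sigma]\to\mathcal U$ has a prediction $y$ with $y(s)\in\mathcal E_s$ on $[0,\sigma]$ and $y(\sigma)\in\Psi$. Then $u$ extends to an admissible input of cost at most*
$$\int_0^\sigma F(y,u)\,ds+V(y(\sigma)).$$

*Proof.* See Appendix B.

### 4.2. The Corrected Theorem

The theorem uses the following constants, whose formulas involve neither $\bar w$ nor $b$:
$$H=\exp(LT)\Big(\frac a{\sqrt{\lambda_{\min}(P)}}+mT\bar u\Big),\qquad \bar J=a^2+T\big(\|Q\|H^2+\|R\|\bar u^2\big),$$
$$\mu=\exp(LT)\Big(\frac1{\sqrt{\lambda_{\min}(P)}}+\frac{m\sqrt T}{\sqrt{\lambda_{\min}(R)}}\Big),\qquad \Lambda=\frac{\bar J\,\|P\|}{a^2\lambda_{\min}(Q)},$$
$$\gamma=\exp\Big(-\frac{\min\{h,T-h\}}{2\Lambda}\Big)<1,\qquad c=\sqrt{\|P\|+T\|Q\|},\qquad \Gamma=\beta\Big(1+\frac{\mu c}{1-\gamma}\Big).$$

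**Theorem 1.** *Consider the controller of Section 3.2, with fixed constraint sets and attained minima. Suppose that, for each agent, Assumptions 1–3 hold, the FHOCP is feasible at $t=0$, and (3), or merely (4), holds. Then, for each agent and every disturbance bounded by $\bar w$:*

1. *The FHOCP is feasible at every $t_k$, and $e(t)\in\mathcal E$ for all $t\ge0$.*
2. *For $t\in[t_k,t_{k+1}]$,*
$$\|e(t)\|\le\mu\sqrt{J_0}\,\gamma^k+\Gamma\bar w. \tag{8}$$
3. *If, in addition,*
$$\nu\Gamma\bar w<b, \tag{9}$$
*then $e(t)\in\Omega$ for all sufficiently large $t$. Condition (9) is automatic if $b/a>\Gamma/(\Gamma+\beta)$.*

*Proof.* There are two steps. Appendix C proves part 1 by placing the shifted tube inside the old one. Appendix D proves parts 2 and 3 from the scalar recursion $\sqrt{J_{k+1}}\le\gamma\sqrt{J_k}+c\beta\bar w$. ∎

**Remark 2.** Suppose that Assumption 3 is weakened to $\Psi\subseteq\mathcal E_{T-h}$, and that $\bar w$ is at most half of the bound in (3). Then $2\nu\beta\bar w\le a-b$. Put $a'=(a+b)/2$ and $\Psi'=\{V\le a'^2\}$. Every ball of radius $\beta\bar w=\rho(T)-\rho(T-h)$ centered in $\Psi'$ lies in $\Psi$, so $\Psi'\subseteq\mathcal E_T$. By (2), $\Psi'$ is invariant under $\kappa$. Thus Assumptions 1–3 and (4) hold with $a'$ in place of $a$. The FHOCP does not involve $a$, so Theorem 1 applies to the same controller, with constants computed from $a'$.

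**Remark 3.** Suppose that the FHOCP at $t_k$ uses a set $\mathcal E^k(s)$ at prediction time $s$. The proofs remain unchanged, with $e(t_k+s)\in\mathcal E^k(s)$ in part 1, under two conditions:

- Assumption 3 holds for each of these sets.
- The tube planned at $t_k$ remains allowed at $t_{k+1}$, that is, $\mathcal B(\bar e(h+s),\rho(h+s))\subseteq\mathcal E^{k+1}(s)$ for $s\in[0,T-h]$.

The second condition is the usual requirement in sequential planning, cf. [8]. We do not claim that it holds when agents exchange only nominal predictions or discover obstacles along the way.

## 5. A Counterexample

The last step of [1, Appendix I] passes from an ISS inequality to convergence into $\Omega$. Such an inequality yields a limiting neighborhood whose size depends on $\bar w$, and that size is not compared with $\Omega$. The gap cannot be filled. In the example below, raising a feedback gain shrinks $\Omega$ exponentially, while the disturbance allowed by (3) shrinks only polynomially.

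**Theorem 2.** *Fix $0<h<T$ and $L>1$. There is a two-agent instance that satisfies all hypotheses of the Claim, with the Lipschitz condition as in Assumption 1, and has the following property. For every rule that selects an admissible input at each $t_k$ from the data then available, including the optimal rule, some continuous disturbance bounded by $\bar w$ gives*
$$V(e_1(t_k))>4b^2\qquad\text{for all }k\ge1 .$$
*In particular, $e_1(t)$ does not converge to $\Omega$.*

*Proof.* **The agents.** Take two bodies of radius $1$ with $M_i=I_6$, $n_i=0$ and $d_i=6$. Their goals are the positions $(\pm2,0,0)$ with zero Euler angles, and they start there at rest. The workspace is $\mathcal B(0,20)$, the only obstacle is $\mathcal B((0,10,0),1)$, and $\varepsilon=0.1$. Every constraint is strict at the goals.

Write $e=(\xi,v)$, so that $g(e,u)=(G(q)v,u)$ and $m=1$. The derivative of $g$ in $e$ is independent of $u$ and has norm $1$ at $e=0$. Choose $\eta>0$ so small that, on $\mathcal D=\{\|e\|<\eta\}$:

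- $g$ is $L$-Lipschitz in $e$;
- $\|G(q)-I_6\|\le\frac12$;
- all state constraints hold whenever both errors lie in $\mathcal D$.

**The parameters.** Choose $\alpha\ge\max\{1,1/\beta\}$ so large that
$$h\exp(\alpha h/2)\ge72\beta\alpha^2. \tag{10}$$
With $y=\alpha\xi$ and $z=v+\alpha\xi$, define
$$V=\|y\|^2+\|z\|^2,\qquad Q=\frac\alpha2P,\qquad R=\frac1{8\alpha}I_6,\qquad \kappa(e)=-2\alpha z,$$
$$b=a\exp(-\alpha h/2),\qquad \bar u=3\alpha a,\qquad \bar w=\frac a{12\beta\alpha^2}.$$
The matrix $P$ consists of six copies of $\begin{pmatrix}2\alpha^2&\alpha\\ \alpha&1\end{pmatrix}$, which has determinant $\alpha^2$ and trace at most $3\alpha^2$. Hence $\|P\|\le3\alpha^2$ and $\lambda_{\min}(P)\ge\frac13$, so $\|e\|\le\sqrt3\,a$ on $\Psi$. Finally, take $a$ so small that
$$\exp(LT)\big(\sqrt3\,a+T\bar u\big)+\rho(T)<\eta. \tag{11}$$
This is possible because the left side is proportional to $a$.

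**Assumptions 1–3.** On $\mathcal D$ we have $\|g(e,u)\|\le L\|e\|+\|u\|$. Apply Property 1 backward from time $T$ and use (11). Every prediction with input in $\mathcal U$ that ends in $\Psi$ then stays in $\mathcal D$, together with its tube. This proves Assumption 1. It also shows that the state constraints are redundant, so the two FHOCPs are decoupled.

Under $\kappa$, with $\Delta=G(q)-I_6$ and $v=z-y$, we have
$$\dot y=\alpha(z-y)+\alpha\Delta v,\qquad \dot z=-\alpha(z+y)+\alpha\Delta v.$$
Since $\|y+z\|\,\|z-y\|\le V$, it follows on $\Psi$ that
$$\dot V=-2\alpha V+2\alpha(y+z)^\top\Delta(z-y)\le-\alpha V.$$
Moreover, $F(e,\kappa(e))=\frac\alpha2V+\frac\alpha2\|z\|^2\le\alpha V$, and $\|\kappa(e)\|\le2\alpha a<\bar u$. So (2) holds, $\Psi$ is invariant, and $V(\phi(h))\le a^2\exp(-\alpha h)=b^2$. This is Assumption 2. By (11), $\Psi$ lies in the interior of $\mathcal E_T$, which gives Assumption 3.

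**The other hypotheses.** Since $\beta\ge h$, (10) gives $b\le a/72$. Also $L_V\le6\sqrt3\,\alpha^2a<11\alpha^2a$. Therefore
$$L_V\beta\bar w\le\tfrac{11}{12}a^2\le a^2-b^2,$$
which is (3). The input $u=0$ is admissible at $t=0$. The input $u=-\widetilde w$ lies in $\mathcal U$, because $\bar w\le\bar u$, and holds the disturbed agent at its goal. The rest of (S) is immediate from the geometry.

**The disturbance.** Leave agent 2 undisturbed. On $[t_k,t_{k+1}]$, disturb only the first translational velocity $v^1$ of agent 1, by
$$\widetilde w^1(t)=\sigma_k\,\bar w\sin\big(\pi(t-t_k)/h\big),\qquad\sigma_k\in\{-1,1\}.$$
This function is continuous for any choice of signs. Admissible inputs exist at every step by Appendix C, which does not use optimality.

The input on $[t_k,t_{k+1})$ is fixed at $t_k$, and $\dot v^1=u^1+\widetilde w^1$. Thus
$$v^1(t_{k+1})=A_k+\sigma_k\frac{2h\bar w}\pi,$$
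where $A_k$ does not depend on $\sigma_k$. Choose the signs recursively so that $\sigma_kA_k\ge0$. By (10), $h\bar w\ge6b$, so $|v^1(t_{k+1})|\ge12b/\pi>3b$. Since $V\ge\frac12\|z-y\|^2=\frac12\|v\|^2$, we obtain $V(e_1(t_{k+1}))>4b^2$.

**The optimal rule is well defined.** If only $\xi^1$ and $v^1$ are nonzero, deleting the other input components preserves admissibility and lowers the cost. By induction, each FHOCP is therefore a convex problem for a scalar double integrator, with only input and terminal constraints. It has a minimizer in $L^2$ by weak compactness. By Pontryagin's maximum principle, this minimizer is either the saturation of a continuous function or bang-bang with at most one switch. In both cases it is piecewise continuous. ∎

**Remark 4.** For these dynamics and this $P$, the same choice of signs shows that convergence to $\Omega$ under all disturbances requires $\bar w\le\pi b/(\sqrt2\,h)$. A restriction of the form (9) is therefore needed, although our constant $\Gamma$ is conservative. The failure is not caused by reading the Lipschitz condition locally. With $G\equiv I_6$ the construction is unchanged, and $g$ is globally Lipschitz, as assumed in [2].

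## 6. Conclusions

For fixed constraint sets and under Assumptions 1–3, the disturbance bound of [1] guarantees recursive feasibility and exponential convergence to a ball of radius $\Gamma\bar w$. It does not guarantee convergence to the terminal set, which does follow under the additional condition (9). Two questions are left open: the best constant in (9), and convergence when neighbors' plans do not satisfy the conditions of Remark 3.

## Appendix A. Proof of Lemma 1

Let $y$ solve (1) from $e(t_k)$ with input $u$, under the true disturbance on $[0,h]$ and no disturbance afterward. Thus $y(s)=e(t_k+s)$ for $s\le h$, and $y(h+s)=\tilde e(s)$. As long as $y$ stays in $\mathcal D$, Property 1 gives
$$\|y(s)-\bar e(s)\|\le\bar w\int_0^{\min\{s,h\}}\exp(L(s-r))\,dr\le\rho(s).$$
This confines $y$ to the tube, a compact subset of $\mathcal D$. Hence $y$ exists and satisfies the estimate on all of $[0,T]$. Evaluating the integral gives (5) and (6).

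For $e\in\mathcal D$ and $u\in\mathcal U$, we have
$$\|g(e,u)-g(0,0)\|\le L\|e\|+m\|u\|.$$
Put $e=t\zeta$ in (2), divide by $t$, and let $t\downarrow0$. This gives $\zeta^\top Pg(0,0)\le0$ for every $\zeta$, so $g(0,0)=0$. Property 1 applied to $s\mapsto\bar e(T-s)$ now gives (7). ∎

## Appendix B. Proof of Lemma 2

Continue $y$ on $[\sigma,T]$ with the feedback $\kappa$. It stays in $\Psi$, so the input stays in $\mathcal U$. For $\sigma\le s\le T-h$, we have $y(s)\in\Psi\subseteq\mathcal E_{T-h}\subseteq\mathcal E_s$.

Apply Assumptions 2 and 3 with $\phi(0)=y(T-h)$. They give $y(s)\in\mathcal E_s$ on $[T-h,T]$ and $y(T)\in\Omega$, so the extended input is admissible. Integrating (2) yields
$$\int_\sigma^TF(y,\kappa(y))\,ds+V(y(T))\le V(y(\sigma)),$$
which is the bound on the cost. ∎

## Appendix C. Feasibility Analysis

Let $u$ be any admissible input applied at $t_k$, and use the notation of Lemma 1. By (5), $e(t)\in\mathcal E$ on $[t_k,t_{k+1}]$. By (6) and the triangle inequality,
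$$\mathcal B(\tilde e(s),\rho(s))\subseteq\mathcal B(\bar e(h+s),\rho(h+s))\subseteq\mathcal E,\qquad 0\le s\le T-h,$$
so $\tilde e(s)\in\mathcal E_s$. By (6) and (4),
$$\|\tilde e(T-h)\|_P\le\|\bar e(T)\|_P+\nu\beta\bar w\le b+(a-b)=a.$$
Lemma 2 with $\sigma=T-h$ therefore provides an admissible input at $t_{k+1}$, and part 1 follows by induction. The lemma also gives
$$J_{k+1}\le\int_0^{T-h}F\big(\tilde e(s),u(h+s)\big)\,ds+V(\tilde e(T-h)). \tag{12}$$
∎

## Appendix D. Convergence Analysis

Now let $u$ be optimal at $t_k$, with prediction $\bar e$.

**Two bounds.** In (7), use $V(\bar e(T))\le a^2$ and $\|u\|\le\bar u$. This gives $\|\bar e\|\le H$, and hence $J_k\le\bar J$. Using instead $V(\bar e(T))\le J_k$, $\int_0^T\|u\|_R^2\le J_k$ and the Cauchy–Schwarz inequality, we get
$$\|\bar e(s)\|\le\mu\sqrt{J_k},\qquad0\le s\le T. \tag{13}$$

**Decay of the remaining cost.** Put
$$W(s)=\int_s^TF(\bar e,u)\,dr+V(\bar e(T)),$$
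and let $s\le T-h$. There are two cases.

- If $\bar e(s)\in\Psi$, Lemma 2 with $\sigma=s$ and the optimality of $u$ give $W(s)\le V(\bar e(s))$.
- Otherwise $V(\bar e(s))>a^2$, while $W(s)\le\bar J$.

Since $\bar J\ge a^2$, both cases yield, for almost every $s\le T-h$,
$$W(s)\le\frac{\bar J}{a^2}V(\bar e(s))\le\Lambda F(\bar e(s),u(s))=-\Lambda\dot W(s).$$
Integrate up to $\min\{h,T-h\}$. As $W$ is nonincreasing and $W(0)=J_k$, we obtain $W(h)\le\gamma^2J_k$.

**Effect of the disturbance.** For pairs of functions on $[0,T-h]$, define
$$S(y,\omega)=\Big(\int_0^{T-h}F(y,\omega)\,ds+V(y(T-h))\Big)^{1/2}.$$
This is the square root of a nonnegative quadratic form, so it satisfies the triangle inequality. By (12) and (6),
$$\begin{aligned}\sqrt{J_{k+1}}&\le S\big(\bar e(h+\cdot),u(h+\cdot)\big)+S\big(\tilde e-\bar e(h+\cdot),0\big)\\ &\le\sqrt{W(h)}+c\beta\bar w\ \le\ \gamma\sqrt{J_k}+c\beta\bar w .\end{aligned}$$

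**Conclusion.** Iterating gives $\sqrt{J_k}\le\gamma^k\sqrt{J_0}+c\beta\bar w/(1-\gamma)$. By (5) and (13), $\|e(t)\|\le\mu\sqrt{J_k}+\beta\bar w$ on $[t_k,t_{k+1}]$. Together these prove (8).

Under (9), estimate (8) gives $\limsup_{t\to\infty}\|e(t)\|_P\le\nu\Gamma\bar w<b$, so $e(t)\in\Omega$ for all large $t$. Finally, if $b/a>\Gamma/(\Gamma+\beta)$, then (4) gives $\nu\Gamma\bar w\le\Gamma(a-b)/\beta<b$, which is (9). ∎
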